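# The Separation Rate of the Extreme Eigenvalue Test in Dense Degree-Corrected Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a large graph can be sought by standardizing the adjacency matrix and comparing its extreme eigenvalues with those of a Wigner ensemble. Malinas, Song and Hero adapted this test to the Degree-Corrected Stochastic Block Model and conjectured that its power tends to one. We determine, up to constant factors, how much signal this requires, where the signal is the squared Frobenius norm of the population modularity matrix. Consider $n$ nodes, edge probabilities bounded away from 0 and 1, and at most $k\le cn$ communities of size at least $n/(2k)$. We (1) prove that the power tends to one when the signal exceeds a constant times $\min\{nk,\,n^{5/4}k^{1/2}\}$, (2) construct alternatives with signal of the same order against which the power tends to *zero* at every significance level, and (3) show that a polynomial-time test needs only a signal of order $nk^{1/2}$. The test fails because communities can pull both edges of the spectrum inward.

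## I. Introduction

Many data sets record which pairs of objects interact, and a first question about such a network is whether its nodes fall into groups. The Stochastic Block Model (SBM) [2] makes this a testing problem. Its degree-corrected version (DCSBM) [3] gives every node its own propensity to connect, so that uneven degrees are not mistaken for communities.

Malinas, Song and Hero [1] proposed a spectral test for the DCSBM. They fit the one-community model from the degrees, and center and rescale each entry of the adjacency matrix. They reject when an extreme eigenvalue lies too far outside $[-2,2]$. They conjecture that the power tends to one for a large, unspecified class of alternatives, and leave the power analysis open. Their reasoning is that communities add a low-rank perturbation to a Wigner ensemble, which creates an outlier once it passes the BBP threshold [9], [10].

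That reasoning leaves out a second effect. The variance of a Bernoulli variable depends on its mean, so under the alternative the entries are rescaled by the wrong amounts. When the expected degrees are unequal, these errors need not cancel. They can contract the spectrum by order $n^{-1/2}$, far more than the Tracy–Widom scale $n^{-2/3}$. This contraction can conceal a large number of further communities.

We work in the dense model of [1], with at most $k\le cn$ communities of size at least $n/(2k)$. Our contributions are as follows.

1. We show that the test has squared Frobenius separation rate $\min\{nk,n^{5/4}k^{1/2}\}$. Above a constant multiple of this rate the power conjecture holds. At a smaller multiple we construct alternatives against which the power tends to zero, and no change of threshold helps.
2. For $k\le n^{1/3}$, weak signals and mildly unequal degrees, we compute the statistic up to $n^{o(1)}$. It is governed by one linear functional of the signal, which can have either sign.
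3. We show that a four-cycle test improves the rate by the factor $\min\{k^{1/2},n^{1/4}\}$.

Section II states the model and Section III discusses earlier work. Section IV locates the extreme eigenvalues under the alternative. Section V gives the results on power, Section VI constructs the examples, and Section VII concludes. Notation and the longer proofs are in the Appendix.

## II. Preliminaries

Throughout, $\epsilon\in(0,1/4]$ is fixed. The symbols $\prec$, $\langle\cdot\rangle$, w.h.p. and w.o.p. are defined in Section VIII-A.

**Definition II.1 (DCSBM).** Let $\mathcal P_k$ be the set of symmetric matrices $P\in[\epsilon,1-\epsilon]^{n\times n}$ of the form $P_{ij}=\theta_i\theta_jw_{\varphi(i)\varphi(j)}$, where $\theta_i>0$ and $\varphi$ divides $[n]$ into at most $k$ communities, each of size at least $n/(2k)$. The adjacency matrix $A$ is symmetric, with independent entries $A_{ij}\sim\mathrm{Bern}(P_{ij})$ for $i\le j$.

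The null hypothesis is $P\in\mathcal P_1$. Put
$$\hat x=\frac{A\mathbf 1}{\sqrt{\mathbf 1^TA\mathbf 1}},\qquad x=\frac{P\mathbf 1}{\sqrt{\mathbf 1^TP\mathbf 1}}.\tag{1}$$
The *population modularity matrix* $\Delta=P-xx^T$ vanishes exactly under the null hypothesis. We measure the signal by $\|\Delta\|_F^2$.

With $f(p)=(p(1-p))^{-1/2}$, the matrix and statistic of [1] are
$$\hat B_{ij}=(A_{ij}-\hat x_i\hat x_j)f(\hat x_i\hat x_j),\qquad T=n^{2/3}\big(\|n^{-1/2}\hat B\|-2\big).$$
The level-$\alpha$ test rejects when $T$ is at least the upper $\alpha/2$ quantile of the Tracy–Widom law. If some $\hat x_i\notin(0,1)$, then $\hat B$ is undefined and we set $T=+\infty$.

**Lemma II.2.** *Let $P\in\mathcal P_k$ and $m=n/(2k)$.*

*(i) We have $\epsilon\le x_i\le\epsilon^{-1/2}$ and $\operatorname{rank}\Delta\le k$. In particular, $\operatorname{tr}\Delta^4\ge\|\Delta\|_F^4/k$.*

*(ii) For all $i$, $\epsilon^2m\,((\Delta^2)_{ii})^2\le(\Delta^4)_{ii}$ and $\epsilon^2m|\Delta_{ii}|\le\|\Delta\|$.*

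*(iii) Let $\xi=(A-P)\mathbf 1/\sqrt{\mathbf 1^TP\mathbf 1}$. Then $|\xi_i|\prec n^{-1/2}$ and $\hat x_i=x_i+\xi_i+O_\prec(n^{-1})$. Moreover, w.o.p.,*
$$\|A-P\|+\|\hat x\hat x^T-xx^T\|\le C_1\sqrt n .$$

*Proof.* The bounds on $x_i$ follow from (1), and $x$ lies in the range of $P$. This gives (i).

If $j$ is in the community of $i$, then row $j$ of $P$ is $\gamma_j$ times row $i$, with $\gamma_j\ge\epsilon$. The same then holds for $\Delta$. Hence $(\Delta^2)_{ij}=\gamma_j(\Delta^2)_{ii}$, and the diagonal block of $\Delta$ on this community is $\Delta_{ii}\gamma\gamma^T$. This gives (ii).

Hoeffding's inequality gives $|\xi_i|\prec n^{-1/2}$ and $\mathbf 1^TA\mathbf 1/\mathbf 1^TP\mathbf 1=1+O_\prec(n^{-1})$. Also $\|A-P\|\le C\sqrt n$ w.o.p. [17, Section 4.4]. Therefore $\|\xi\|\le C$ and $\|\hat x-x\|\le C$ w.o.p., which gives (iii). ∎

## III. Related Work

*a) Extreme Eigenvalue Tests:* Bickel and Sarkar [4] and Lei [5] proved Tracy–Widom null limits for ordinary block models. Their power results concern signals whose operator norm exceeds that of the noise. That argument gives the term $nk$ in our upper bound. It gives neither the term $n^{5/4}k^{1/2}$ nor a lower bound. Hu, Chen and Zhu [6] split the plug-in error into a full-rank rescaling term and low-rank terms, and obtain the null limit for $o(n^{1/6})$ blocks. We use the same kind of splitting. With $n$ estimated parameters, however, the norm of the rescaling term is too large to discard.

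*b) Signed Polygon Statistics:* Jin, Ke and Luo [7] show that signed cycle counts attain a phase transition governed by $|\lambda_2(P)|/\sqrt{\lambda_1(P)}$, under sparsity and balance conditions. Small communities are treated in [8]. Our comparison test is a variant of their signed quadrilateral test. It is also known that correlation between degrees and communities makes inference easier in the SBM [16]. Here the same correlation can defeat the test.

*c) Deformed Random Matrices:* The finite-rank theory [9], [10] does not cover a perturbation of large rank that also changes the variances. We rely on the edge local law of Alt, Erdős, Krüger and Schröder [11] and on Lehner's formula [12]. Our treatment of the estimated degrees uses a Bernoulli form of the cumulant expansion [15].

## IV. The Spectrum Under the Alternative Using Random Matrix Theory

### A. Analysis with Known Expected Degrees

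Define $X_{ij}=n^{-1/2}(A_{ij}-x_ix_j)f(x_ix_j)$, and write $X=S+H$ with $S=\mathbb EX$. Thus $S_{ij}=n^{-1/2}\Delta_{ij}f(x_ix_j)$. Let $g(p)=1/p-1/(1-p)$. Expanding $P_{ij}(1-P_{ij})$ around $x_ix_j$ gives the exact formula
$$\operatorname{Var}H_{ij}=\frac1n+t_{ij},\qquad t_{ij}=\frac{\Delta_{ij}\,g(x_ix_j)}{n}-S_{ij}^2 .\tag{2}$$
The average first-order error in the rescaling is therefore
$$\kappa=\frac1{n^2}\sum_{i,j}\Delta_{ij}\,g(x_ix_j).$$
Since $\Delta\mathbf 1=0$, it vanishes when all expected degrees are equal.

We will need to pass to principal submatrices, so we allow $x$ and $\hat x$ to be more general than in (1).

**Definition IV.1.** Let $A$ be symmetric with independent Bernoulli entries for $i\le j$ and mean $P\in[\epsilon,1-\epsilon]^{n\times n}$. Given a deterministic vector $x$ and a random vector $\hat x$, define $\Delta,\hat B,X,S,H,\kappa$ as above. For $K\ge1$ and $\nu\in(0,1]$, the triple $(A,x,\hat x)$ is *$(K,\nu)$-admissible* if, for all $i$:

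1. $\epsilon\le x_i\le\sqrt{1-\epsilon/2}$;
2. $\|S\|\le K$ and $(S^2)_{ii}\le\nu^2$;
3. $\hat x_i=x_i+\xi_i+O_\prec(n^{-3/4})$, where $\xi=\beta n^{-1}(A-P)\mathbf 1$ for a deterministic $\beta\in(0,\epsilon^{-1/2}]$.

**Lemma IV.2.** *Under condition 1, entrywise multiplication by $f(x_ix_j)$, by $1/f(x_ix_j)$ or by $g(x_ix_j)$ increases each Schatten norm by at most a constant factor. For $1/f$ the factor is at most 2, for every $x\in(0,1)^n$.*

*Proof.* With $D=\operatorname{diag}(x)$, multiplying $R$ entrywise by $(x_ix_j)^s$ gives $D^sRD^s$. Expand each function in powers of $p$. For the last claim, the absolute values of the Taylor coefficients of $\sqrt{1-p}$ sum to 2. ∎

### B. Properties of Deformed Ensembles

Let $\Sigma$ be a deterministic real symmetric matrix with $\|\Sigma\|\le C$. Let $H$ be real symmetric with independent centered entries for $i\le j$, such that $|H_{ij}|\le Cn^{-1/2}$ and $\operatorname{Var}H_{ij}\ge c/n$. Put $\mathcal S[R]=\mathbb E[HRH]$. For $\operatorname{Im}z>0$, the Dyson equation
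$$I+(z-\Sigma+\mathcal S[M])M=0\tag{3}$$
has a unique solution $M(z)$ with positive definite imaginary part. It is analytic and satisfies $\|M(z)\|\le1/\operatorname{Im}z$. The function $\langle M\rangle$ is the Stieltjes transform of the spectral measure of the corresponding operator-valued semicircular element [14]. Let $E$ be the right endpoint of the support of this measure.

**Theorem IV.3 (Lehner [12]; see also [13]).** *We have $E=\inf_Z\lambda_1(Z^{-1}+\Sigma+\mathcal S[Z])$, where $Z$ ranges over positive definite matrices.*

**Theorem IV.4 ([11], from Remark 2.5, Theorem 2.6, Corollaries 2.7 and 2.9, and Proposition 3.1).** *Suppose that $\|M(z)\|\le C$ whenever $|\operatorname{Re}z-E|\le c$. Then $|\lambda_j(\Sigma+H)-E|\prec n^{-2/3}$ for $j\le\log^2n$. Moreover, uniformly over deterministic unit vectors $u$ and over $z=E+s+\mathrm is$ with $n^{-2/3}\le s\le n^{-1/4}$,*
$$\operatorname{Im}\langle M(z)\rangle\le C\sqrt s,\qquad \big|u^T\big((\Sigma+H-z)^{-1}-M(z)\big)u\big|\prec\sqrt s .$$

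### C. Extreme Eigenvalues of the Estimated Matrix

Define $\vartheta\in[4/5,1)$ by $(1-\vartheta)^{-1}=2+2K^2+K^4$. Let $S_\pm=\min(\pm S,\vartheta)$, where the minimum is applied to the eigenvalues. Put
$$\ell_\pm=1+\kappa-\langle S^2\rangle+\langle(I-S_\pm)^{-1}\rangle,\qquad \zeta^2=\frac1n+\frac1n\sum_i((S^2)_{ii})^2 .$$
Note that $\langle S^2\rangle\le\zeta$ and $\zeta^2\le n^{-1}+\langle S^4\rangle$.

**Theorem IV.5.** *There are $\nu_0,C>0$, depending only on $\epsilon$ and $K$, with the following property. Fix $a\in(0,1/10)$, let $(A,x,\hat x)$ be $(K,\nu_0)$-admissible, and put*
$$\eta=C\big(\zeta^2+\sqrt{\zeta/n}\big)+2n^{-2/3+a}.$$

*(a) W.h.p., $\lambda_1(\pm n^{-1/2}\hat B)\ge\ell_\pm-\eta$.*

*(b) Let $K=1$, and let $x,\hat x$ be given by (1). There is $h_0(\epsilon)>0$ such that, if $\|S\|\le h_0$ and $\max_ix_i-\min_ix_i\le h_0$, then w.h.p. $\lambda_1(\pm n^{-1/2}\hat B)\le\ell_\pm+\eta$.*

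*Proof.* See Section VIII-B. ∎

## V. Power of the Test

### A. The Separation Rate

Let $r_{n,k}=\min\{nk,\;n^{5/4}k^{1/2}\}$.

**Theorem V.1.** *There are constants $c_0,c,C_0>0$, depending only on $\epsilon$, such that the following holds for every sequence $2\le k=k_n\le c_0n$.*

*(a) If $P\in\mathcal P_k$ and $\|\Delta\|_F^2\ge C_0r_{n,k}$, then $T\ge n^{1/6}$ w.h.p. Thus the power tends to one at every level $\alpha\in(0,1)$.*

*(b) For large $n$ there is $P\in\mathcal P_k$ with $\|\Delta\|_F^2\ge c\,r_{n,k}$ for which $T\le-cn^{1/6}$ w.h.p. Thus the power tends to zero at every level $\alpha\in(0,1)$.*

The second term in $r_{n,k}$ comes from a competition. The signal widens the spectrum by order $n^{-3}\operatorname{tr}\Delta^4$, while $\kappa$ can narrow it by order $n^{-1/2}$. Part (b) is proved in Section VI.

*Proof of (a).* Let $K_0=C_1+6$. If $\|\Delta\|\ge K_0\sqrt n$ and $\hat B$ is defined, Lemmas II.2 and IV.2 give $\|\hat B\|\ge\frac12\|A-\hat x\hat x^T\|\ge3\sqrt n$ w.o.p., which suffices.

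Assume now that $\|\Delta\|<K_0\sqrt n$, and take $C_0>K_0^2$. Then $\|\Delta\|_F^2<C_0nk$, so the hypothesis forces $\|\Delta\|_F^2\ge C_0n^{5/4}k^{1/2}$. Hence
$$\Lambda:=n^{-3}\operatorname{tr}\Delta^4\ge C_0^2n^{-1/2}.$$
The constants $c,C$ below do not depend on $c_0$ or $C_0$.

Let $J=\{i:x_i^2\le1-\epsilon/2\}$. All entries of $\Delta$ on $J^c\times J^c$ are at most $-\epsilon/2$, so $|J^c|\le2K_0\sqrt n/\epsilon$. Restrict $A,x,\hat x$ to $J$, and let $S,\kappa,\zeta,\ell_\pm,\eta$ refer to this triple, of dimension $|J|$.

The removed columns contribute $O_\prec(n^{-3/4})$ to each $\xi_i$, by Hoeffding's inequality. Lemma IV.2 gives $\|S\|\le K$ for some $K=K(\epsilon)$, and $|\kappa|\le Cn^{-1/2}$. With $m=n/(2k)\ge1/(2c_0)$, Lemma II.2(ii) gives
$$(S^2)_{ii}\le Cm^{-1/2},\qquad \zeta^2\le C/n+C\Lambda/m .$$
The restricted triple is therefore $(K,\nu_0)$-admissible if $c_0$ is small.

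By interlacing, restriction lowers $\operatorname{tr}\Delta^4$ by at most $2|J^c|\|\Delta\|^4\le Cn^{5/2}$. This is less than $n^3\Lambda/2$ if $C_0$ is large. Lemma IV.2 then gives $\langle S^4\rangle\ge c\Lambda$.

Now $\ell_++\ell_-=4+2\kappa+\langle\phi(S)\rangle$, where
$$\phi(\lambda)=\frac1{1-\min(|\lambda|,\vartheta)}+\frac1{1+|\lambda|}-2-2\lambda^2 .$$
For $|\lambda|\le\vartheta$ we have $\phi(\lambda)=2\lambda^4/(1-\lambda^2)$. For $\vartheta<|\lambda|\le K$, the choice of $\vartheta$ gives $\phi(\lambda)\ge K^4$. Thus $\phi(\lambda)\ge\lambda^4$ on $[-K,K]$, and
$$\max_\pm\ell_\pm-\eta\ge2+c\Lambda-C\Lambda/m-Cn^{-1/2}\ge2+c\Lambda/2$$
for small $c_0$ and large $C_0$. By Theorem IV.5(a), w.h.p.
$$\|n^{-1/2}\hat B\|\ge\sqrt{|J|/n}\,(2+c\Lambda/2)\ge2+n^{-1/2},$$
after increasing $C_0$ once more. ∎

### B. Local Alternatives

**Theorem V.2.** *There is $h_1(\epsilon)>0$ such that the following holds for every fixed $a>0$. Let $k\le n^{1/3}$, $P\in\mathcal P_k$ and $\|\Delta\|\le h_1\sqrt n$. Then $T\ge n^{2/3}\kappa-n^a$ w.h.p. If also $\max_ix_i-\min_ix_i\le h_1$, then w.h.p.*
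$$|T-n^{2/3}\kappa|\le n^a .$$

*Proof.* Lemma II.2(ii) gives $\max_i|\Delta_{ii}|\to0$, so $x_i^2\le1-\epsilon/2$ for large $n$. By Lemma IV.2, $S$ has operator norm at most $Ch_1$ and trace norm at most $Ck$. For small $h_1$ the triple is therefore $(1,\nu_0)$-admissible, with $\ell_\pm=2+\kappa+O(k/n)$ and $\zeta^2\le Ck/n$. Both $k/n$ and $\sqrt{\zeta/n}$ are $O(n^{-2/3})$. Apply Theorem IV.5 with a smaller value of $a$. ∎

*Remark 1.* Taking $\Delta=0$ shows that $T\ge-n^a$ w.h.p. under every null model. The alternatives of Theorem V.1(b) thus produce smaller values of $T$ than any null model does. A rule "reject when $T\ge t_n$" whose power against them is bounded away from zero has false alarm rate tending to one. In particular, the area under the receiver operating characteristic tends to zero.

### C. Comparison with a Four-Cycle Test

**Proposition V.3.** *For every $\alpha\in(0,1)$ there are a constant $C_\alpha$ and a polynomial-time test, not depending on $k$, with the following properties for large $n$. Its false alarm rate is at most $\alpha$ on $\mathcal P_1$. Its power is at least $1-\alpha$ whenever $P\in\mathcal P_k$, $k\le\epsilon^2n/8$ and $\|\Delta\|_F^2\ge C_\alpha nk^{1/2}$.*

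*Proof.* See Section VIII-C. ∎

If $k\to\infty$ in this range, the alternatives of Theorem V.1(b) are detected by this test.

## VI. Alternatives with Vanishing Power

### A. Two Communities

Fix a small constant $h>0$. Implied constants in this section do not depend on $h$. Split $[n]$ into $V_1,V_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$, and set
$$x_i=\begin{cases}b_1=2^{-1/2},&i\in V_1,\\ b_2=2^{-1/2}+h,&i\in V_2,\end{cases}\qquad v_i=\begin{cases}n/(2|V_1|),&i\in V_1,\\ -n/(2|V_2|),&i\in V_2.\end{cases}$$
Let $\Delta_1=\delta vv^T$ and $P=xx^T+\Delta_1$. Since $\Delta_1\mathbf 1=0$, this $x$ agrees with (1).

The mixed derivative of $g(yy')$ in $y$ and $y'$ is $g'(p)+pg''(p)$, where $p=yy'$. It equals $-8$ at $p=1/2$. Hence
$$\kappa=\frac\delta4\big[g(b_1^2)-2g(b_1b_2)+g(b_2^2)\big]=-2\delta h^2(1+O(h)).\tag{4}$$
Suppose that $n^{-2/3+a}\le|\delta|\le hn^{-1/2}$ for some $a>0$. By Theorem V.2, the power tends to zero if $\delta>0$ (assortative communities) and to one if $\delta<0$ (disassortative communities). This entire range lies below the BBP threshold.

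### B. Many Communities: Proof of Theorem V.1(b)

Take $\delta=hn^{-1/2}$, so that $\|\Delta_1\|_F^2\ge h^2n$. If $k<32$, set $\Delta_2=0$ and $q=\lambda=0$.

Otherwise let $d=\lceil n/k\rceil$, and let $q$ be the largest power of two with $2qd\le n/4$. Then $q\ge2$ and $k/32\le q\le k/8$. Let $W_q$ be the Sylvester–Hadamard matrix of order $q$. It is symmetric, has entries $\pm1$, and has eigenvalues $\pm\sqrt q$ with equal multiplicities. On $2qd$ nodes of $V_1$, put
$$\Delta_2=\frac{\lambda\sqrt n}{4d\sqrt q}\;W_q\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\mathbf 1_d\mathbf 1_d^T,\qquad \lambda=h\min\Big\{1,\Big(\frac{\sqrt n}{k}\Big)^{1/4}\Big\},$$
and extend it by zero. Let $P=xx^T+\Delta_1+\Delta_2$.

The entries of $\Delta_2$ are $O(n^{-1/8})$, so those of $P$ lie in $[1/4,3/4]$. The matrix $P$ is constant on the blocks of a partition into $2q+2\le k$ sets, each of size at least $n/(2k)$. Thus $P\in\mathcal P_k$.

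The matrix $\Delta_2$ annihilates the indicators of $V_1$ and $V_2$. Consequently $\Delta=\Delta_1+\Delta_2$, formula (4) is unchanged, and
$$\|\Delta\|_F^2\ge h^2n+nq\lambda^2/4\ge ch^2r_{n,k}.$$

Write $S=S_1+S_2$ accordingly. The range of $S_1$ lies in the span of the two indicators, and $\|S_1\|\le Ch$. The matrix $S_2=2n^{-1/2}\Delta_2$ acts on the orthogonal complement. Its nonzero eigenvalues are $\pm\lambda$, each with multiplicity $q/2$.

For small $h$, Theorem IV.5(b) therefore applies. Since $q\lambda^4\le h^4\sqrt n$, we have
$$\ell_\pm=2+\kappa+\frac{q\lambda^4}{n(1-\lambda^2)}+O(n^{-1}),\qquad \zeta^2\le h^4n^{-1/2}+O(n^{-1}).$$
By (4), w.h.p.
$$\|n^{-1/2}\hat B\|\le2-\big(2h^3-Ch^4-o(1)\big)n^{-1/2}.$$
For small $h$ this gives $T\le-h^3n^{1/6}$. ∎

## VII. Conclusion

For dense models with at most $k\le c_0n$ communities of size at least $n/(2k)$, the power conjecture of [1] holds uniformly at signal $C_0r_{n,k}$, and this order cannot be lowered. The obstruction comes from the variance rescaling, which under the alternative can move both edges inward. Our results neither use nor prove the Tracy–Widom null limit conjectured in [1]. We have not determined sharp constants, and we have not treated sparse graphs or very small communities.

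## VIII. Appendix

### A. Notation and Conventions

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle R\rangle=n^{-1}\operatorname{tr}R$. Eigenvalues are in decreasing order, and inequalities between symmetric matrices are in the semidefinite order. The symbol $\circ$ denotes the entrywise product, and powers of vectors are entrywise. Constants $c,C$ depend only on $\epsilon$ and $K$.

An event holds *w.h.p.* if its probability tends to one. It holds *w.o.p.* if its probability is $1-O(n^{-D})$ for every $D$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\gamma V$ w.o.p. for every $\gamma>0$. For vectors and matrices this refers to $\|\cdot\|$. All statements are uniform over the indices and parameters involved.

### B. Proof of Theorem IV.5

Fix a sign. Put $\Sigma=S_\pm$ and $\tilde X=\Sigma\pm H$. Then $\tilde X\le\pm X$, with equality if $\|S\|\le\vartheta$. Let $M$ and $E$ be the Dyson solution and the edge associated with $\tilde X$.

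#### 1) Useful Lemmas

**Lemma VIII.1.** *If $\nu_0$ is small, then $E=\ell_\pm+O(\zeta^2+\sqrt{\zeta/n})$, and the hypothesis of Theorem IV.4 holds.*

*Proof.* Write $|y|=n^{-1/2}\|y\|$ for vectors, and let $\mathsf d(R)$ be the vector of diagonal entries of $R$. Put $\eta_0=\zeta^2+\sqrt{\zeta/n}$. Note that $n^{-1/2}\le\zeta\le\nu_0^2+n^{-1/2}$.

By (2) and Lemma IV.2, the symmetric matrix $t=(t_{ij})$ satisfies
$$\max_i\sum_j|t_{ij}|\le C\nu_0,\qquad |t\mathbf 1|\le C\zeta,\qquad \bar t:=n^{-1}\mathbf 1^Tt\mathbf 1=\kappa-\langle S^2\rangle .$$
In particular $\|t\|\le C\nu_0$ and $|\bar t|\le C\zeta$. Independence gives
$$\mathcal S[R]=\langle R\rangle I+\operatorname{diag}(t\,\mathsf d(R))+\mathcal T[R],$$
where $\mathcal T[R]_{ij}=1_{i\ne j}\operatorname{Var}(H_{ij})R_{ji}$. Thus $\|\mathcal T[R]\|\le Cn^{-1}\|R-I\|_F$.

Let $N=(I-\Sigma)^{-1}$. For $r=1,2$ we can write $N^r=I\pm rS+\rho_r(S)$ with $|\rho_r(\lambda)|\le C\lambda^2$. Since $|S_{ii}|\le Cn^{-1/2}$,
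$$|\mathsf d(N^r)-\mathbf 1|\le C\zeta,\qquad \|N^r-I\|_F^2\le Cn\zeta .\tag{5}$$
Put $a_r=\langle N^r\rangle-1=O(\zeta)$, so that $\ell_\pm=2+a_1+\bar t$.

*Upper bound.* On the cube $\|y\|_\infty\le(1-\vartheta)/2$, the matrix $Z_y=(N^{-1}+\operatorname{diag}y)^{-1}$ is positive definite and has norm at most $C$. For small $\nu_0$, the map $y\mapsto-t\,\mathsf d(Z_y)$ sends the cube into itself. By Brouwer's theorem it has a fixed point $y$. For $Z=Z_y$,
$$Z^{-1}+\Sigma+\mathcal S[Z]=(1+\langle Z\rangle)I+\mathcal T[Z].$$
We have $n^{-1/2}\|Z-N\|_F\le C|y|$, and so
$$|y|\le|t\mathbf 1|+C\nu_0|\mathsf d(Z)-\mathbf 1|\le C\zeta+C\nu_0|y| .$$
Thus $|y|$ and $|\mathsf d(Z)-\mathbf 1|$ are $O(\zeta)$, and $\|\mathcal T[Z]\|\le C\eta_0$. The resolvent expansion and (5) give
$$\langle Z\rangle=\langle N\rangle-n^{-1}y^T\mathsf d(N^2)+O(\zeta^2)=\langle N\rangle-n^{-1}y^T\mathbf 1+O(\zeta^2).$$
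Finally, $-n^{-1}y^T\mathbf 1=n^{-1}(t\mathbf 1)^T\mathsf d(Z)=\bar t+O(\zeta^2)$. Theorem IV.3 now gives $E\le\ell_\pm+C\eta_0$.

*Lower bound.* Let $\Gamma$ be the positive diagonal matrix with
$$\Gamma_{ii}^2=\langle N^2\rangle+(t\,\mathsf d(N^2))_i-\|\mathcal T[N^2]\| .$$
The right side is positive for small $\nu_0$, and $\mathcal S[N^2]\ge\Gamma^2$. By (5), $|\mathsf d(\Gamma^2)-\mathbf 1|\le C\zeta$ and $\langle\Gamma^2\rangle=1+a_2+\bar t+O(\eta_0)$. Expanding the square root gives
$$2\langle N\Gamma\rangle=2+2a_1+a_2+\bar t+O(\eta_0).$$
Suppose that $Z$ is positive definite and $Z^{-1}+\Sigma+\mathcal S[Z]\le zI$. Take the trace against $N^2$. Since $\mathcal S$ is self-adjoint and $\Sigma N^2=N^2-N$, the Cauchy–Schwarz inequality gives
$$z(1+a_2)\ge a_2-a_1+\langle NZ^{-1}N\rangle+\langle\Gamma Z\Gamma\rangle\ge a_2-a_1+2\langle N\Gamma\rangle .$$
Hence $z\ge2+a_1+\bar t-C\eta_0$. By Theorem IV.3, $E\ge\ell_\pm-C\eta_0$.

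*Boundedness of $M$.* Choose $\omega>0$ small in terms of $\vartheta$, and then $\nu_0$ small in terms of $\omega$. Suppose that $\operatorname{Im}z>0$, $|z-2|\le3\omega$ and $\|M(z)\|\le1/\omega$. With $\mu=\langle M\rangle$,
$$\|\mathcal S[M]-\mu I\|+|\langle\Sigma M\rangle|\le C(\nu_0+n^{-1/2})/\omega .$$
The trace of (3) then gives $|1+z\mu+\mu^2|\le\omega$, so $|1+\mu|\le3\sqrt\omega$. Consequently $\|zI+\mathcal S[M]-I\|\le4\sqrt\omega\le(1-\vartheta)/2$. Now (3) yields the stronger bound $\|M\|\le2/(1-\vartheta)<1/\omega$.

The assumed bound holds at $z=2+\mathrm i\omega$, so by continuity it holds on the whole half-disc. It also holds whenever $\operatorname{Im}z\ge\omega$. Since $|E-2|\le C\zeta\le\omega$, these regions cover $|\operatorname{Re}z-E|\le\omega$. ∎

Put $\tau=n^{-2/3+a}$, $\sigma=n^{-1/4}$ and $\psi=\tau^{-1/4}$. For $s\in[\tau,\sigma]$ let $G_s=(E+s-\tilde X)^{-1}$, and write $G=G_\tau$. By Theorem IV.4, $\lambda_1(\tilde X)\le E+\tau/2$ w.o.p. Off this event we set $G_s=0$. Then $0\le G_s\le2/s$ always, so events that fail to hold w.o.p. contribute negligibly to the expectations below.

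If $b\ge s/2$, then $b^{-2}\le5/(b^2+s^2)$. This bounds $G_s$ and $sG_s^2$ by constant multiples of the real and imaginary parts of the resolvent at $E+s+\mathrm is$. At that point, (3) gives $\operatorname{Im}M=M^*(s+\mathcal S[\operatorname{Im}M])M\le C\sqrt s$. So for deterministic unit vectors $u$, Theorem IV.4 yields
$$u^TG_su\le C\ \text{ w.o.p.},\qquad \|G_su\|^2\prec s^{-1/2}.\tag{6}$$

The next lemma extends such bounds to vectors built from the observed degrees. Call $\xi$ a *weighted degree vector* if $\xi_i=n^{-1}\sum_j\beta_{ij}(A-P)_{ij}$ with deterministic $|\beta_{ij}|\le1$.

**Lemma VIII.2.** *Let $\xi$ be a weighted degree vector and $\Xi=\operatorname{diag}\xi$. Let $Y=Y_0+n^{-1/2}(A-P)\circ\beta'$, where $Y_0,\beta'$ are deterministic, $\|Y_0\|\le1$ and $|\beta'_{ij}|\le1$. Uniformly in these choices:*

*(i) $\|G^{1/2}\Xi YG^{1/2}\|\to0$ in probability;*

*(ii) $\mathbb E(\|G^{1/2}\xi\|-C)_+\to0$.*

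*Proof. Step 1: derivatives.* Let $\partial_{ij}$ denote differentiation in the variable $A_{ij}=A_{ji}$, and put
$$\mathcal D_i=\sum_j\beta_{ij}P_{ij}(1-P_{ij})\,\partial_{ij}.$$
Let $\mathsf D$ stand for any of the operators $\mathcal D_i$ or $\sqrt n\,\partial_{ij}$. Each of $\mathsf D\tilde X$ and $\mathsf DY$ is a sum of at most two matrices $uv^T$, with $u,v$ deterministic and of norm at most $C$. Let $\mathcal U$ contain these vectors, together with the basis vectors $e_i$ and all $\mathsf D\xi$ and $(\mathsf DY)^Te_i$. This is a deterministic family of polynomially many vectors of bounded norm.

By (6), for $G'\in\{G,G_\sigma\}$ and all $u,v\in\mathcal U$,
$$|u^TG'v|\le C\ \text{ w.o.p.},\qquad \|G'u\|\prec\psi .\tag{7}$$
Also $\|Y\|\le C$ w.o.p., and $\|\Xi\|\prec n^{-1/2}$.

These bounds persist when one entry $A_{ij}$ moves along the segment $[0,1]$. Indeed, the resulting change $V$ in $\tilde X$ satisfies $\|G'^{1/2}VG'^{1/2}\|\le Cn^{-1/2}$. So the new resolvent $G''$ satisfies $0\le G''\le2G'$ and $G''u=G'u+G'VG''u$. Moreover, flipping one entry changes the probability of a graph by a factor of at most $1/\epsilon$. Hence, w.o.p., the convention $G_s=0$ is not in force at the endpoints of any segment.

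Let $y$ be affine in $A$ with $\mathsf Dy\in\mathcal U\cup\{0\}$, and put $\mu_y=1+\max_{u\in\mathcal U}|u^TG'y|$. We have
$$\mathsf D(G'y)=G'(\mathsf D\tilde X)G'y+G'\mathsf Dy,\qquad \mathsf D^2(G'y)=2G'(\mathsf D\tilde X)\,\mathsf D(G'y).$$
Both are combinations of boundedly many vectors $G'u$, $u\in\mathcal U$, with coefficients $O(\mu_y)$. So for $r=1,2$ and $u\in\mathcal U$,
$$|u^T\mathsf D^r(G'y)|\le C\mu_y\ \text{ w.o.p.},\qquad \|\mathsf D^r(G'y)\|\prec\psi\mu_y .\tag{8}$$

For any function $F$ of $A$,
$$\mathbb E[(A-P)_{ij}F]=P_{ij}(1-P_{ij})\,\mathbb E\big[F|_{A_{ij}=1}-F|_{A_{ij}=0}\big].$$
For the functions $F_i$ used below, Taylor's theorem therefore gives, up to a negligible error,
$$\mathbb E\sum_i\xi_iF_i=\frac1n\sum_i\mathbb E\Big[\mathcal D_iF_i+O\big(\max_j\sup|(\sqrt n\,\partial_{ij})^2F_i|\big)\Big].\tag{9}$$
Here the supremum is over the segment, and the expectation on the right is restricted to the event on which the preceding bounds hold.

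*Step 2: proof of (i).* Take $F_i=(G'e_i)^T\Xi w_i$ with $w_i=YGY^Te_i$. Then $\sum_i\xi_iF_i=\operatorname{tr}(\Xi G'\Xi YGY^T)$.

By (7), $\mu_{e_i}\le C$ and $\mu_{Y^Te_i}\prec\psi$. Put $g_i=\|GY^Te_i\|$. By (8), for $r=0,1,2$ and along every segment,
$$\|\mathsf D^r(G'e_i)\|\prec\psi,\qquad \|\mathsf D^rw_i\|\prec g_i+\psi^2 .$$
Also $n^{-1}\sum_ig_i\le n^{-1/2}\|GY^T\|_F\prec\psi$.

The derivatives of $\Xi$ satisfy $\|\sqrt n\,\partial_{ij}\Xi\|\le n^{-1/2}$ and $\mathcal D_i\Xi=\gamma_ie_ie_i^T+O(n^{-1})$, where $\gamma_i=n\operatorname{Var}\xi_i\le1$. The product rule and (9) give
$$\mathbb E\operatorname{tr}(\Xi G'\Xi YGY^T)=\frac1n\sum_i\gamma_i\,\mathbb E\big[G'_{ii}(YGY^T)_{ii}\big]+O_\prec(n^{-1/2}\psi^3),$$
and $n^{-1/2}\psi^3=n^{-3a/4}$.

Subtract the identity for $G'=G_\sigma$ from that for $G'=G$. The matrix $R=G-G_\sigma$ is positive semidefinite, and (6) gives
$$R_{ii}=\int_\tau^\sigma\|G_se_i\|^2\,ds\prec n^{-1/8},\qquad \langle YGY^T\rangle\le C\ \text{ w.o.p.}$$
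So the nonnegative variable $\operatorname{tr}(\Xi R\Xi YGY^T)$ has expectation tending to zero. Finally,
$$\|G^{1/2}\Xi YG^{1/2}\|^2\le\operatorname{tr}(\Xi R\Xi YGY^T)+\|G_\sigma\|\,\|G\|\,\|\Xi Y\|^2,$$
and the last term is $O_\prec((n\sigma\tau)^{-1})=O_\prec(n^{-1/12})$.

*Step 3: proof of (ii).* Put $\chi=\xi^TG\xi$ and $w=G\xi$. By Cauchy–Schwarz and (7), $\mu_\xi\le C\sqrt{1+\chi}$ w.o.p., also along segments.

With $F_i=e_i^Tw$, (8) and (9) give $\mathbb E\chi\le C\,\mathbb E\sqrt{1+\chi}$. Hence $\mathbb E\chi\le C$. With $F_i=(Ge_i)^Tw$, they give
$$\mathbb E\|w\|^2\prec\psi\,\mathbb E\|w\|+\psi^2\,\mathbb E\sqrt{1+\chi}.$$
Hence $\mathbb E\|w\|^2\prec\psi^2$.

It remains to prove concentration. We have
$$|\partial_{ij}\chi|\le Cn^{-1/2}|w_iw_j|+Cn^{-1}(|w_i|+|w_j|).$$
The function $(y,Z)\mapsto y^TZ^{-1}y$ is jointly convex for positive definite $Z$, so $\chi$ is convex along segments. Flipping $A_{ij}$ therefore lowers $\sqrt{1+\chi}$ by at most $|\partial_{ij}\chi|/\sqrt{1+\chi}$.

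The one-sided Efron–Stein inequality [18, Theorem 3.1] bounds the variance by the expected sum of the squared decreases. Since $\|w\|^2\le2\chi/\tau$, up to a negligible error,
$$\operatorname{Var}\sqrt{1+\chi}\le\frac Cn\,\mathbb E\,\frac{\|w\|^4+\|w\|^2}{1+\chi}\le\frac{C\,\mathbb E\|w\|^2}{n\tau}\prec n^{-3a/2}.$$
Together with $\mathbb E\sqrt{1+\chi}\le C$, this proves (ii). ∎

#### 2) Proof of Main Result

By Lemma VIII.1, it suffices to prove that $\lambda_1(\pm n^{-1/2}\hat B)$ is w.h.p. at least $E-2\tau$ in case (a), and at most $E+\tau$ in case (b).

Write $f(p)=\sum_{r\ge0}c_rp^{r-1/2}$, where $0<c_r\le1$. Let $D=\operatorname{diag}x$, $\hat D=\operatorname{diag}\hat x$ and $\Xi=\operatorname{diag}\xi$, with $\xi$ from Definition IV.1. W.o.p. $\epsilon/2\le\hat x_i\le\sqrt{1-\epsilon/4}$ for all $i$. Thus the terms of the series below, and their Taylor remainders, decay geometrically in $r$. We have
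$$n^{-1/2}\hat B=n^{-1/2}\sum_rc_r\hat D^{r-1/2}(A-xx^T)\hat D^{r-1/2}+L,$$
$$L=n^{-1/2}\sum_rc_r\hat D^{r-1/2}(xx^T-\hat x\hat x^T)\hat D^{r-1/2}.$$
Expand $\hat D$ around $D$ in the first sum. Since $\|A-xx^T\|\le C\sqrt n$ w.o.p.,
$$n^{-1/2}\hat B=X+\Xi Y+Y^T\Xi+L+O_\prec(n^{-3/4}),\tag{10}$$
where
$$Y=n^{-1/2}\sum_rc_r(r-\tfrac12)D^{r-3/2}(A-xx^T)D^{r-1/2}.$$
Up to constant factors, $\xi$ and $Y$ have the form required by Lemma VIII.2.

*Part (a).* Truncating its series shows that $L$ is within $1/n$ of a symmetric matrix $L'$ of rank $O(\log n)$. The span of the top $\lfloor\log^2n\rfloor$ eigenvectors of $\tilde X$ therefore contains a unit vector $y\in\ker L'$.

By Theorem IV.4, w.o.p. $y^T(\pm X)y\ge y^T\tilde Xy\ge E-\tau$. In particular $y^TG^{-1}y\le2\tau$, so
$$|y^T\Xi Yy|\le2\tau\|G^{1/2}\Xi YG^{1/2}\| .$$
By Lemma VIII.2(i) and (10), $y^T(\pm n^{-1/2}\hat B)y\ge E-2\tau$ w.h.p.

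*Part (b).* Now $\tilde X=\pm X$, and $\hat x_i=x_i+\xi_i+O_\prec(n^{-1})$ as in Lemma II.2. Write $\|R\|_G=\|G^{1/2}RG^{1/2}\|$, so that $\|uv^T\|_G=\|G^{1/2}u\|\,\|G^{1/2}v\|$.

Put $v_r=n^{-1/2}x^{r+1/2}$ and $y_r=x^{r-1/2}\circ\xi$. In Euclidean norm,
$$\hat x^{r-1/2}\circ x=\sqrt n\,v_r+(r-\tfrac12)y_r+O_\prec(n^{-1/2}),$$
$$\hat x^{r+1/2}=\sqrt n\,v_r+(r+\tfrac12)y_r+O_\prec(n^{-1/2}).$$
The $r$th term of $L$ is therefore $c_r$ times
$$-(v_ry_r^T+y_rv_r^T)+(v_ro_r^T+o_rv_r^T)-2rn^{-1/2}y_ry_r^T+O_\prec(n^{-1}),$$
with $\|o_r\|\prec n^{-1/2}$. Here $v_r$ is deterministic, $y_r$ is a multiple of a weighted degree vector, and $\|G^{1/2}o_r\|\prec(n\tau)^{-1/2}$. By (6) and Lemma VIII.2(ii),
$$\Big\|L+\sum_rc_r(v_ry_r^T+y_rv_r^T)\Big\|_G\to0\quad\text{in probability.}$$

Let $u=n^{-1/2}\mathbf 1$. Replacing each $v_r$ by $x_1^{r+1/2}u$ changes this sum by at most $Ch_0$ in $\|\cdot\|_G$, w.h.p. The vector $\bar y=\sum_rc_rx_1^{r+1/2}y_r$ and the vector $Xu$ have entries
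$$\bar y_i=\frac1n\sum_j\beta x_1f(x_1x_i)(A-P)_{ij},\qquad (Xu)_i=\frac1n\sum_jf(x_ix_j)(A-P)_{ij}+(Su)_i .$$
Since $\beta=n/\sum_jx_j$, we have $\beta x_1=1+O(h_0)$. So $\bar y-Xu$ is $O(h_0)$ times a weighted degree vector, plus a deterministic vector of norm at most $h_0$.

Combining this with (6), (10) and both parts of Lemma VIII.2, we obtain w.h.p.
$$\pm n^{-1/2}\hat B=\tilde X-\tilde Xuu^T-uu^T\tilde X+R,\qquad \|R\|_G\le Ch_0 .\tag{11}$$

Let $z=E+\tau$. W.h.p. $|u^T\tilde Xu|\le2h_0\le z/3$. For $y=y_\perp+bu$ with $y_\perp\perp u$,
$$\begin{aligned}
y^T(z-\tilde X+\tilde Xuu^T+uu^T\tilde X)y&=y_\perp^TG^{-1}y_\perp+b^2(z+u^T\tilde Xu)\\
&\ge\tfrac12\big(y_\perp^TG^{-1}y_\perp+b^2u^TG^{-1}u\big)\\
&\ge\tfrac14\,y^TG^{-1}y .
\end{aligned}$$
By (11), $zI\mp n^{-1/2}\hat B\ge(\frac14-Ch_0)G^{-1}$. This is positive definite for small $h_0$. ∎

### C. Proof of Proposition V.3

Let $R=A-\hat x\hat x^T$ and
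$$\Psi(R)=\operatorname{tr}R^4-2\sum_i((R^2)_{ii})^2 .$$
The test rejects if $\|R\|>C_1\sqrt n$ or $\Psi(R)>C_2n^2$. By Lemma II.2, the first condition fails w.o.p. under the null hypothesis, and holds w.o.p. if $\|\Delta\|>2C_1\sqrt n$. Assume from now on that $\|\Delta\|\le2C_1\sqrt n$, which includes the null case.

Let $R_0=A-xx^T$. W.o.p. both $R$ and $R_0$ have norm $O(\sqrt n)$, and their difference has rank at most two. Hence $R^2-R_0^2$ has trace norm $O(n)$, and $\Psi(R)=\Psi(R_0)+O(n^2)$.

Let $\Psi_0(R_0)$ be the part of $\operatorname{tr}R_0^4$ coming from closed walks with four distinct edges, loops included. A walk $(i_1,i_2,i_3,i_4)$ with a repeated edge has $i_1=i_3$, or $i_2=i_4$, or at most two distinct vertices. Therefore $\Psi=\Psi_0+O(n^2)$ on matrices with bounded entries.

Since $\Psi_0$ is multilinear, $\mathbb E\Psi_0(R_0)=\Psi_0(\Delta)$. This is zero under the null hypothesis. Under the alternative we have $m=n/(2k)\ge4/\epsilon^2$, so Lemma II.2 gives
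$$\Psi_0(\Delta)\ge\tfrac12\operatorname{tr}\Delta^4-Cn^2\ge(\tfrac12C_\alpha^2-C)n^2 .$$
Also $|\partial_{ij}\Psi_0(R_0)|\le C|(R_0^3)_{ij}|+Cn$. The Efron–Stein inequality yields
$$\operatorname{Var}\Psi_0(R_0)\le C\,\mathbb E\operatorname{tr}R_0^6+Cn^4\le Cn^4 .$$
Choose $C_2$ and then $C_\alpha$ large, and apply Chebyshev's inequality. ∎

## References

[1] R. Malinas, D. Song, A. O. Hero III. Community detection in high-dimensional graph ensembles. arXiv:2312.03900, 2023.

[2] P. W. Holland, K. B. Laskey, S. Leinhardt. Stochastic blockmodels: First steps. *Social Networks* 5, 1983.

[3] B. Karrer, M. E. J. Newman. Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83, 2011.

[4] P. J. Bickel, P. Sarkar. Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. B* 78, 2016.

[5] J. Lei. A goodness-of-fit test for stochastic block models. *Ann. Statist.* 44, 2016.

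[6] J. Hu, D. Chen, J. Zhu. From simple to composite perturbations: A unified decomposition framework for stochastic block models. arXiv:2604.06445, 2026.

[7] J. Jin, Z. T. Ke, S. Luo. Optimal adaptivity of signed-polygon statistics for network testing. *Ann. Statist.* 49, 2021.

[8] J. Jin, Z. T. Ke, P. Turner, A. R. Zhang. Phase transition for detecting a small community in a large network. arXiv:2303.05024, 2023.

[9] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[10] A. Knowles, J. Yin. The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.* 66, 2013.

[11] J. Alt, L. Erdős, T. Krüger, D. Schröder. Correlated random matrices: Band rigidity and edge universality. *Ann. Probab.* 48, 2020. Numbering as in arXiv:1804.07744.

[12] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

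[13] E. Parmaksiz, R. van Handel. Computing extreme singular values of free operators. arXiv:2510.23987, 2025.

[14] J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*, 2007.

[15] A. M. Khorunzhy, B. A. Khoruzhenko, L. A. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37, 1996.

[16] E. Mossel, J. Xu. Density evolution in the degree-correlated stochastic block model. arXiv:1509.03281, 2015.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
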